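\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}^d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}

\title{Small Cohorts Suffice: The Round Complexity of Sampling Convex Clients under Hessian and Gradient Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A federated server can reach only a small cohort of its clients in each round. If the local Hessians are $\delta$-similar and the objective is $\mu$-strongly convex, about $\sqrt{\delta/\mu}$ rounds suffice with full participation. The best known guarantee without variance reduction keeps this rate only for cohorts of size at least $(\delta/\mu)^{3/2}$. We determine the price of sampling for a large population of convex clients. Up to logarithmic factors, the minimax number of rounds with $B$ gradient requests per round is
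\[
\sqrt{\frac{\delta}{\mu}}+\frac1B\left(\frac{\delta}{\mu}+\frac{\sigma^2}{\mu\eps}\right),
\]
where $\sigma^2$ is the gradient heterogeneity at the solution plus the variance of the noise added to the replies. In particular, cohorts of size $\sqrt{\delta/\mu}$ suffice when $\sigma^2\le\delta\eps$. We also find the optimal rate for $\mu=0$. The bounds do not depend on the dimension, the number of clients or the smoothness of the losses. The main tool is a new inequality: the expected Moreau envelope of a random group of logarithmically many clients retains the growth of the global objective, although the expected envelope of a single client does not.
\end{abstract}

\section{Introduction}
Training a model on data held by many devices is usually posed as
\begin{equation}\label{prob}
\min_{x\in\R}\left[r(x)=\frac1M\sum_{m=1}^M r_m(x)\right],
\end{equation}
where $r_m$ is the empirical risk of node $m$. Node $1$ is the server. It works with $r_1$ for free and must communicate to learn anything about the other functions.

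Less communication is needed when the local datasets look alike. The standard measure of this is Hessian similarity:
\begin{equation}\label{sim}
\|\nabla^2r_m(x)-\nabla^2r(x)\|\le\delta\quad\text{for all }m\text{ and }x.
\end{equation}
If $r$ is $\mu$-strongly convex and every node replies in every round, then $\mathcal O(\sqrt{\delta/\mu}\log(1/\eps))$ rounds suffice, however large the smoothness constants are \cite{kovalev}.

With millions of devices, only $B\ll M$ of them can reply in a round. Bylinkin, Degtyarev and Beznosikov \cite{aseg} proposed \texttt{ASEG} for this setting. It samples clients, tolerates noise in their replies and never computes a full gradient. Expressed in rounds, their Corollary~2 reads
\begin{equation}\label{asegrate}
\tilde{\mathcal O}\left(\sqrt{\frac\delta\mu}+\frac1B\left(\frac{\delta^2}{\mu^2}+\frac{\sigma^2}{\mu\eps}\right)\right),\qquad \sigma^2=\sigma_{sim}^2+\sigma_{noise}^2.
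\end{equation}
Here $\sigma_{sim}$ measures the local gradients at the solution and $\sigma_{noise}$ measures the noise. To match the rate of full participation, \eqref{asegrate} needs $B\gtrsim(\delta/\mu)^{3/2}$. In one experiment of \cite{aseg}, the theory asks for $3695$ clients per round, while $50$ exist. For $\mu=0$, that analysis applies only if the gradients are similar uniformly over $\R$, which already fails for quadratics with different Hessians.

The losses in those experiments are convex, and \eqref{asegrate} makes no use of this. We therefore ask how small the cohort can be when the clients are convex. The difficulty is that convexity does not reduce the sampling noise, which can still have norm $\delta\|x-x_*\|$ (Proposition~\ref{prop}). Nevertheless, we show that $\delta^2/\mu^2$ can be replaced by $\delta/\mu$ for every $B$, and that no term of the resulting bound can be improved beyond logarithms.

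\section{Related Works}
\subsection{Distributed Methods under Similarity}
The line of work that began with \texttt{DANE} \cite{dane} led to a lower bound \cite{as} and a matching method \cite{kovalev} for full participation. Under a mean-square version of \eqref{sim}, variance reduction needs $\tilde{\mathcal O}(M+M^{3/4}\sqrt{\delta/\mu})$ requests \cite{svrp,svrs}. Wang \cite{wang} studies the corresponding round complexity with capped cohorts. These methods make passes over all $M$ nodes.

Without such passes, \texttt{S-DANE} \cite{sdane} assumes uniformly bounded gradient variance. The analysis of the stochastic proximal point method in \cite{sppm} has a $\delta^2/\mu^2$ term even for convex clients, under an assumption weaker than \eqref{sim}.

Two special cases of our upper bound follow from earlier work. First, apply Theorem~1 of Dragomir, Even and Hendrikx \cite{deh} with the reference function $r_1+\delta\|\cdot\|^2$. For noiseless replies, it gives $\mu\E\|x-x_*\|^2\le\eps$ after $\tilde{\mathcal O}(\delta/\mu+\sigma^2/(\mu\eps))$ sequential steps. That guarantee does not cover function values, and batching does not reduce its first term. Second, if the losses are quadratic, a fixed linear preconditioner reduces the problem to the smooth setting of Woodworth and Srebro \cite{ws21}. For general losses no fixed preconditioner is available. Table~\ref{tab} compares the rates.

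\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Method & Rounds, up to logarithms & Clients\\
\midrule
Minibatch accelerated \texttt{SGD} \cite{ws21} & $\sqrt{L_{loc}/\mu}+\frac1B\big(\frac{L_{loc}}\mu+\frac{\sigma^2}{\mu\eps}\big)$ & convex, $L_{loc}$-smooth\\[3pt]
Bregman \texttt{SGD} \cite{deh} (distance only) & $\frac\delta\mu+\frac{\sigma^2}{\mu\eps}$ & convex, \eqref{sim}, noiseless\\[3pt]
\texttt{ASEG} \cite{aseg} & $\sqrt{\delta/\mu}+\frac1B\big(\frac{\delta^2}{\mu^2}+\frac{\sigma^2}{\mu\eps}\big)$ & \eqref{sim}, possibly non-convex\\[3pt]
This paper (upper and lower bound) & $\sqrt{\delta/\mu}+\frac1B\big(\frac{\delta}{\mu}+\frac{\sigma^2}{\mu\eps}\big)$ & convex, \eqref{sim}\\
\bottomrule
\end{tabular}
\caption{Guarantees that do not depend on $M$. The ratio $L_{loc}/\delta$ may be arbitrarily large.}\label{tab}
\end{table}

\subsection{Privacy Preserving}
Perturbing gradients is the usual way to protect local data \cite{abadi}. Like \cite{aseg}, we take the noise level as given and study its cost in communication. We do not claim a differential privacy guarantee.

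\subsection{Stochastic Optimization}
Proximal steps on minibatches were studied in \cite{mbprox}. Closest to our construction, Novoselov, Dorn, Dvinskikh and Gasnikov \cite{novoselov} apply an accelerated method to Moreau envelopes of minibatches. They assume interpolation, and their rate depends on the smoothness of the individual losses.

We also use several known tools: replace-one stability \cite{be,ssss}, accelerated \texttt{SGD} with noise controlled by the function value \cite{lan,ws21}, multilevel debiasing of proximal points \cite{bg,asi}, and localization by growing regularization \cite{az,fkt}. The integration along a path in Appendix~\ref{ap:key} resembles the Li--Yau proof of Harnack's inequality \cite{ly}. The lower bound adapts standard testing arguments and hidden-direction constructions \cite{nem,ws16,graph,ws21}.

\section{Our Contribution}
$\bullet$ \textbf{Optimal round complexity.} We prove matching upper and lower bounds, up to logarithms, for every cohort size (Corollary~\ref{cor:sc} and Theorem~\ref{th:low}). One method is simultaneously near-optimal in rounds and in total requests.

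\noindent$\bullet$ \textbf{New inequality.} Lemma~\ref{lem:key} shows that Moreau envelopes of small random groups approximate the envelope of $r$ multiplicatively, up to a slight contraction toward $x_*$. This lets $\delta$ play the role of the smoothness constant.

\noindent$\bullet$ \textbf{New method.} Clients only evaluate gradients, possibly with noise. There are no full passes and no control variates. A sampled client takes part in at most two exchanges on average.

\noindent$\bullet$ \textbf{Convex objectives.} We obtain the optimal rate for $\mu=0$ with gradient similarity assumed only at the solution (Corollary~\ref{cor:cvx}).

\section{Accelerated Group Envelope Method}
Throughout, $L=8\delta$. For a convex function $g$, let
\[
\widehat g(x)=\min_y\left\{g(y)+\frac L2\|y-x\|^2\right\}
\]
be its Moreau envelope, and let $\prox_g(x)$ be the minimizer. A \emph{group} of size $n$ is a tuple $S=(m_1,\dots,m_n)$ of independent uniform indices from $\{1,\dots,M\}$. A subscript $S$ denotes the average over the group, for example $r_S=\frac1n\sum_ir_{m_i}$.

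Algorithm~\ref{alg} runs accelerated \texttt{SGD} on $\E_S\widehat{r_S}$, an average of convex $L$-smooth functions. Algorithm~\ref{ses} supplies the stochastic gradients. Small groups make this surrogate cheap but biased. Each stage therefore uses larger groups to search a smaller region, and the costs of the stages decrease geometrically.

\begin{algorithm}[h]
\caption{Accelerated Group Envelope method (\texttt{AGE})}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0\in\R$, $\lambda\in(0,\delta]$, $n\in\mathbb N$. Let $Q$ be the least integer with $128^Q\lambda\ge L$
\For{$s=0,\dots,Q-1$}
\State $\lambda_s=128^s\lambda$,\quad $n_s=32^sn$,\quad $\gamma_s=2^{-s}$
\State $T=\lceil\sqrt{32L/\lambda_s}\rceil$,\quad $\alpha=\gamma_s/(2T)$,\quad $H=\lceil\log_2(8/\alpha^2)\rceil$,\quad $b=\lceil48H/\alpha\rceil$
\State $y_0=z_0=x^s$,\quad $A_0=0$
\For{$t=1,\dots,T$}
\State $a_t=\frac{2t}{\lambda_sT(T+1)}$,\quad $A_t=A_{t-1}+a_t$,\quad $w_t=(A_{t-1}y_{t-1}+a_tz_{t-1})/A_t$
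\State $G_t=$ mean of $b$ independent calls of \texttt{Session}$(w_t,n_s,H)$, run in parallel
\State $z_t=z_{t-1}-a_tG_t$,\quad $y_t=(A_{t-1}y_{t-1}+a_tz_t)/A_t$
\EndFor
\State $x^{s+1}=y_T$
\EndFor
\State Query $\lceil nL/\lambda\rceil$ independent uniform nodes at $x^Q$, and let $g$ be the mean reply
\State \textbf{Output:} $x^{out}=\prox_{r_1}\big(x^Q-(g-\nabla r_1(x^Q))/L\big)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{\texttt{Session}$(x,n,H)$}\label{ses}
\begin{algorithmic}[1]
\State Draw $J$ with $\mathbb P(J=j)=2^{-j}$, $j\ge1$. If $J>H$, \textbf{return} $0$
\State Draw a group $S$ of size $n$ and set $u^0=x$
\For{$j=1,\dots,J$}
\State Request $2^j$ replies at $u^{j-1}$ from each member of $S$, and let $g^j$ be their overall mean\label{line:req}
\State $u^j=\prox_{r_1}\big(x-(g^j-\nabla r_1(u^{j-1}))/L\big)$
\EndFor
\State \textbf{return} $2^JL(u^{J-1}-u^J)$
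\end{algorithmic}
\end{algorithm}

Evaluating $\prox_{r_1}$ is a server-side subproblem of the same form as in \texttt{ASEG}. We assume that it is solved exactly. The repetitions in Line~\ref{line:req} of Algorithm~\ref{ses} serve only to average out the added noise. If $\sigma_{noise}=0$, one reply per member is enough.

\section{Theoretical Analysis}
A \emph{request} is a pair $(m,x)$. In one \emph{round} the server sends at most $B$ requests, not necessarily to distinct nodes, and then receives the replies. Computation with $r_1$ is free. A random point $x$ is an $\eps$-solution if $\E[r(x)-r(x_*)]\le\eps$.

\begin{assumption}\label{a1}
Every $r_m$ is convex and twice continuously differentiable. The function $r$ is $\mu$-strongly convex, $0\le\mu\le\delta$, and has a minimizer $x_*$ with $\|x^0-x_*\|\le R$.
\end{assumption}
\begin{assumption}\label{a2}
Condition \eqref{sim} holds with $\delta>0$, and $\frac1M\sum_m\|\nabla r_m(x_*)\|^2\le\sigma_{sim}^2$.
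\end{assumption}
\begin{assumption}\label{a3}
The reply to $(m,x)$ is $\nabla r_m(x)+\xi$. The noise $\xi$ is drawn afresh from a law depending only on $(m,x)$, with $\E\xi=0$ and $\E\|\xi\|^2\le\sigma_{noise}^2$.
\end{assumption}

The next example shows why neither gradients nor envelopes of single clients lead to our rate.

\begin{proposition}\label{prop}
Let $\kappa=\delta/\mu$, $M=d=2$ and $r_{1,2}(x)=\frac\mu2(x_1\pm\kappa x_2)^2$. These convex clients satisfy Assumption~\ref{a2} with $\sigma_{sim}=0$, and $r$ is $\mu$-strongly convex. Moreover, $\|\nabla r_m(x)-\nabla r(x)\|=\delta\|x-x_*\|$, and $\frac12(\widehat{r_1}+\widehat{r_2})$ has condition number $\kappa^2$ for every choice of $L>0$.
\end{proposition}
\begin{proof}
We have $x_*=0$ and $\nabla^2r=\mathrm{diag}(\mu,\mu\kappa^2)$. The matrix $\nabla^2r_m-\nabla^2r$ has zero diagonal and off-diagonal entries $\pm\delta$. Finally, $\widehat{r_m}=\frac{L}{L+\mu(1+\kappa^2)}r_m$, so the mean of the envelopes is a multiple of $r$.
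\end{proof}

In this example $\widehat r$ has condition number at most $1+8\kappa$, so exchanging the envelope and the mean squares the conditioning. Our main lemma says that groups of logarithmic size prevent this loss. Put
\[
h_m(y)=r_m(y)-r_m(x_*)-\ip{\nabla r_m(x_*)}{y-x_*}\ge0,\qquad h=\frac1M\sum_mh_m=r-r(x_*).
\]

\begin{lemma}\label{lem:key}
Let Assumptions~\ref{a1} and \ref{a2} hold. Let $\gamma\in(0,1]$ and $\tau\in(0,\frac12]$, and let $S$ be a group whose size $n$ satisfies $c:=\frac{8\ln(2/\tau)}{\gamma n}\le\frac12$. Then for every $x\in\R$,
\[
\widehat h\big(x_*+(1-2c)(x-x_*)\big)\le(1+\gamma)\,\E\,\widehat{h_S}(x)+4\delta\tau\|x-x_*\|^2.
\]
\end{lemma}
The proof is in Appendix~\ref{ap:key}. The reverse bound $\E\widehat{h_S}\le\widehat h$ is immediate. The important feature is that the additive error can be made exponentially small in $n$, in any dimension.

The idea is as follows. A client's gradient can deviate strongly only in directions where the Hessian, averaged along the ray from $x_*$, is large. By similarity, the other members of the group see the same curvature. We make this curvature visible at every point by a radial regularizer, which changes the losses by a factor of at most $1+\gamma$. The regularizer depends on $x_*$, but it appears only in the proof.

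The contracted point in Lemma~\ref{lem:key} also depends on $x_*$. However, it lies close to $x$, and the next stage of Algorithm~\ref{alg} competes with it. This gives the following guarantee.

\begin{theorem}\label{th:main}
There is a universal constant $C_0\ge1$ with the following property. Let Assumptions~\ref{a1}--\ref{a3} hold, and let $\lambda\in(0,\delta]$, $\Lambda=\ln(2\cdot10^6L^2/\lambda^2)$ and $n\ge10^5\Lambda$. Then Algorithm~\ref{alg} satisfies
\[
\E[r(x^{out})-r(x_*)]\le C_0\left(\lambda\|x^0-x_*\|^2+\frac{\sigma^2}{\delta n}\right).
\]
In expectation it makes $\mathcal O(\Lambda^2n\delta/\lambda)$ requests and takes $\mathcal O\big(\Lambda\sqrt{\delta/\lambda}+\Lambda^2n\delta/(B\lambda)\big)$ rounds.
\end{theorem}
The proof is in Appendix~\ref{ap:main}. We have not tried to optimize the constants.

\begin{corollary}\label{cor:sc}
Let Assumptions~\ref{a1}--\ref{a3} hold with $\mu>0$, and put $\ell=\log(2\delta/\mu)$. With restarts, \texttt{AGE} finds an $\eps$-solution in an expected number of rounds
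\[
\mathcal O\left(\left(\ell\sqrt{\frac\delta\mu}+\frac{\ell^3}{B}\cdot\frac\delta\mu\right)\log\left(2+\frac{\mu R^2}{\eps}\right)+\frac{\ell^2}{B}\cdot\frac{\sigma^2}{\mu\eps}\right).
\]
\end{corollary}

\begin{corollary}\label{cor:cvx}
Let Assumptions~\ref{a1}--\ref{a3} hold with $\mu=0$, let $\eps\le\delta R^2$, and put $\ell=\log(2\delta R^2/\eps)$. Then \texttt{AGE} finds an $\eps$-solution in an expected number of rounds
\[
\mathcal O\left(\ell\sqrt{\frac{\delta R^2}\eps}+\frac{\ell^3}B\cdot\frac{\delta R^2}\eps+\frac{\ell^2}B\cdot\frac{\sigma^2R^2}{\eps^2}\right).
\]
\end{corollary}
Both are proved in Appendix~\ref{ap:cor}. For a large population, every term is necessary.

\begin{theorem}\label{th:low}
Let $\mu>0$, $\delta\ge514\mu$, $\mu R^2\ge514\eps$, $B\ge1$ and $M\ge\delta/\mu+\sigma_{sim}^2/(\mu\eps)$. Let $d$ be sufficiently large. Suppose that a randomized method finds an $\eps$-solution of every problem satisfying Assumptions~\ref{a1}--\ref{a3}. Then its worst-case expected number of rounds is
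\[
\Omega\left(\sqrt{\frac\delta\mu}+\frac1B\left(\frac\delta\mu+\frac{\sigma^2}{\mu\eps}\right)\right).
\]
\end{theorem}
The proof is in Appendix~\ref{ap:low}. The method may choose nodes and points adaptively, with no span restriction. Taking $\mu=514\eps/R^2$ shows that Corollary~\ref{cor:cvx} is also tight up to logarithms when $\delta R^2\ge514^2\eps$.

Thus the smallest cohort that keeps the round complexity of full participation has size $\sqrt{\delta/\mu}+\sigma^2/(\eps\sqrt{\delta\mu})$, up to logarithms.

\begin{remark}
It matters that \eqref{sim} holds for each client. Take $M=\lfloor\delta^2/\mu^2\rfloor$, give one random client a quadratic loss of curvature $M\mu$, and give the others zero losses. The root-mean-square Hessian deviation is at most $\delta$, yet finding that client takes $\Omega(\delta^2/\mu^2)$ requests.
\end{remark}

\section{Analysis of the Subproblem}
We now describe what a session estimates. We use standard facts about a convex function $g$. The map $\prox_g$ is nonexpansive, $\widehat g$ is convex and $L$-smooth, and $\nabla\widehat g(x)=L(x-\prox_g(x))$. If $g\ge0$, then $\|\nabla\widehat g\|^2\le2L\widehat g$, and Young's inequality gives
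\begin{equation}\label{shift}
\widehat g(x)\le(1+\gamma)\left[\widehat g(u)+\frac L{2\gamma}\|x-u\|^2\right]\quad\text{for all }x,u\text{ and }\gamma>0.
\end{equation}

Let $q_S=\nabla r_S(x_*)$, so that $\E q_S=0$ and $\E\|q_S\|^2\le\sigma_{sim}^2/n$. Completing the square yields
\begin{equation}\label{square}
\widehat{r_S}(x)=r_S(x_*)+\widehat{h_S}(x-q_S/L)+\ip{q_S}{x-x_*}-\frac{\|q_S\|^2}{2L}.
\end{equation}
Hence the function
\[
\Phi_n(x)=\E\,\widehat{h_S}(x-q_S/L)+\frac{\sigma^2}{Ln}
\]
differs from $\E\widehat{r_S}$ by a constant. It is nonnegative, convex and $L$-smooth. The bound $\E\widehat{r_S}\le\widehat r$ with \eqref{square} gives the first inequality below, and \eqref{shift} gives the second:
\begin{equation}\label{sandwich}
\Phi_n(x)\le\widehat h(x)+\frac{2\sigma^2}{Ln},\qquad
\E\,\widehat{h_S}(x)\le(1+\gamma)\left[\Phi_n(x)+\frac{\sigma^2}{2\gamma Ln}\right].
\end{equation}

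\begin{lemma}\label{lem:ses}
Under Assumptions~\ref{a1}--\ref{a3}, the output $G$ of \texttt{Session}$(x,n,H)$ satisfies
\[
\|\E G-\nabla\Phi_n(x)\|^2\le4\cdot2^{-H}L\Phi_n(x),\qquad\E\|G\|^2\le24HL\Phi_n(x).
\]
A session has at most $H$ sequential exchanges and makes at most $2nH$ requests in expectation.
\end{lemma}
\begin{proof}
Fix $S$, and regard $u^0,\dots,u^H$ as generated independently of $J$. The optimality condition for $u_S=\prox_{r_S}(x)$ can be written as
\[
u_S=\prox_{r_1}\big(x-\nabla(r_S-r_1)(u_S)/L\big).
\]
The map $\nabla(r_S-r_1)/L$ is $\frac14$-Lipschitz by \eqref{sim}. So $D_j=L^2\E[\|u^j-u_S\|^2\mid S]$ obeys
\[
D_j\le\frac18D_{j-1}+\frac{2\sigma_{noise}^2}{2^jn},\qquad D_0=\|\nabla\widehat{r_S}(x)\|^2.
\]
By induction, $D_j\le2^{-j}V_S$ with $V_S=D_0+4\sigma_{noise}^2/n$. Differentiating \eqref{square} gives $D_0\le4L\widehat{h_S}(x-q_S/L)+2\|q_S\|^2$, and hence $\E V_S\le4L\Phi_n(x)$.

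The expectation over $J$ telescopes to $\E[G\mid S]=L(x-\E[u^H\mid S])$, while $\nabla\Phi_n(x)=\E L(x-u_S)$. The squared bias is therefore at most $\E D_H\le2^{-H}\E V_S$. Also,
\[
\E[\|G\|^2\mid S]\le\sum_{j=1}^H2^j(2D_j+2D_{j-1})\le6HV_S.
\]
Finally, the expected number of requests is at most $n\sum_{j=1}^H2^{-j}2^{j+1}=2nH$.
\end{proof}

\section{Conclusion}
For convex clients, Hessian similarity can replace smoothness in every term of the optimal minibatch rate, at a logarithmic cost. This settles the round complexity of sampling from a large population for every cohort size and noise level, with or without strong convexity.

The result concerns communication only. Our constants are large, and the server solves $\tilde{\mathcal O}(\delta/\mu)$ local subproblems, compared with $\tilde{\mathcal O}(\sqrt{\delta/\mu})$ under full participation. For small $M$ and high accuracy, variance reduction remains preferable. We do not know whether the same rate is possible when each sampled client sends exactly one gradient.

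\appendix
\bigskip
\noindent In Appendices~\ref{ap:key} and \ref{ap:main} we translate the problem so that $x_*=0$.

\section{Lemma 1}\label{ap:key}
We use repeatedly that a nonnegative convex function $g$ with $g(0)=0$ satisfies $g(ty)\le tg(y)\le g(y)$ for $t\in[0,1]$.

\paragraph{Step 1: radial regularization.}
Put $\beta=\gamma/\ln(2/\tau)\le1$, so that $c=8/(\beta n)$. Note that $n\ge2$. Let $\nu$ be the measure consisting of a unit atom at $1$ and the density $\beta/t$ on $[\tau/2,1]$. Its total mass is $1+\gamma\le2$. Writing $t'=\min\{t,\tau\}$, define
\[
k_m(y)=\int\frac{h_m(ty)}t\,\nu(dt),\qquad l_m(y)=\int\frac{h_m(t'y)}{t'}\,\nu(dt),\qquad l=\frac1M\sum_ml_m.
\]
These functions are convex and nonnegative, and they vanish at $0$. They satisfy
\begin{align}
&h_m\le k_m\le(1+\gamma)h_m,\qquad\nabla^2k_m(y)\succeq\beta\int_{\tau/2}^1\nabla^2r_m(ty)\,dt,\label{k1}\\
&|l_m(y)-l(y)|\le\delta\tau\|y\|^2,\label{k2}\\
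&\nabla(k_m-l_m)(y)=\int_\tau^1\nu([u,1])\,\nabla^2r_m(uy)\,y\,du.\label{k3}
\end{align}
Inequality \eqref{k2} follows from $|h_m(y)-h(y)|\le\frac\delta2\|y\|^2$. For \eqref{k3}, integrate the identity $\nabla h_m(ty)-\nabla h_m(t'y)=\int_{t'}^t\nabla^2r_m(uy)y\,du$ against $\nu$.

\paragraph{Step 2: the rest of the group controls one member.}
Fix $x$ and $S=(m,m_2,\dots,m_n)$, and let
\[
F(y)=\frac1n\sum_{i=2}^nk_{m_i}(y)+\frac L2\|y-x\|^2.
\]
By \eqref{sim}, $\nabla^2r_{m_i}\succeq\nabla^2r_m-2\delta I$. Using \eqref{k1}, $(n-1)/n\ge\frac12$ and $L\ge\beta\delta$, we obtain
\begin{equation}\label{hess}
\nabla^2F(y)\succeq\frac\beta2\int_{\tau/2}^1\frac1{n-1}\sum_{i=2}^n\nabla^2r_{m_i}(ty)\,dt+LI\succeq\frac\beta2\int_{\tau/2}^1\nabla^2r_m(ty)\,dt.
\end{equation}
Let $a=e^{-c}\ge\frac12$. We claim that for all $z,z'\in\R$,
\begin{equation}\label{harnack}
(k_m-l_m)(az')-(k_m-l_m)(z)\le\frac1{c\beta}\ip{\nabla F(z')-\nabla F(z)}{z'-z}.
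\end{equation}
Put $v=z'-z$, $p_s=z+sv$ and $\theta_s=e^{-cs}\in[\frac12,1]$ for $s\in[0,1]$. The path $\theta_sp_s$ runs from $z$ to $az'$ with velocity $\theta_s(v-cp_s)$. Every symmetric matrix $A\succeq0$ satisfies $p^\top A(v-cp)\le v^\top Av/(4c)$. Since $r_m$ is convex, \eqref{k3} gives
\begin{align*}
\frac d{ds}(k_m-l_m)(\theta_sp_s)
&=\theta_s^2\int_\tau^1\nu([u,1])\,p_s^\top\nabla^2r_m(u\theta_sp_s)(v-cp_s)\,du\\
&\le\frac{\theta_s^2}{2c}\int_\tau^1v^\top\nabla^2r_m(u\theta_sp_s)\,v\,du\\
&\le\frac1{2c}\int_{\tau/2}^1v^\top\nabla^2r_m(tp_s)\,v\,dt
\;\le\;\frac1{c\beta}\,v^\top\nabla^2F(p_s)\,v.
\end{align*}
The last line uses the substitution $t=u\theta_s$ and then \eqref{hess}. Integrating over $s$ proves \eqref{harnack}.

\paragraph{Step 3: replacing one member.}
Let $S'$ be $S$ with $m$ replaced by an independent uniform index $m'$. Put $z=\prox_{k_S}(x)$ and $z'=\prox_{k_{S'}}(x)$. Both proximal maps fix $0$, so $\|z\|,\|z'\|\le\|x\|$. Define
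\[
\Gamma=\E[k_m(az')-k_m(z)],\qquad U=\E\ip{\nabla k_m(z)}{z'-z},\qquad W=\E\ip{\nabla k_m(z)}z\ge0.
\]
The optimality conditions are $\nabla F(z)=-\frac1n\nabla k_m(z)$ and $\nabla F(z')=-\frac1n\nabla k_{m'}(z')$. By the symmetry between $m$ and $m'$,
\[
\E\ip{\nabla F(z')-\nabla F(z)}{z'-z}=\frac{2U}n.
\]
In particular, $U\ge0$. Since $z$ and $z'$ have the same law, $\E l(az')\le\E l(z)$. With \eqref{k2}, this gives $\E[l_m(az')-l_m(z)]\le2\delta\tau\|x\|^2$. Taking expectations in \eqref{harnack} and using $c\beta n=8$, we get
\[
\Gamma\le\frac U4+2\delta\tau\|x\|^2.
\]
On the other hand, convexity of $k_m$ gives
\[
\Gamma\ge\E\ip{\nabla k_m(z)}{az'-z}=aU-(1-a)W\ge\frac U2-cW.
\]
Eliminating $U$ yields
\begin{equation}\label{gap}
\Gamma\le cW+4\delta\tau\|x\|^2.
\end{equation}

\paragraph{Step 4: passing to envelopes.}
The function $K=\E\widehat{k_S}$ is convex, and $\nabla K(x)=\E L(x-z)$. The members of $S$ are exchangeable, so $\E k_m(z)=\E k_S(z)$ and
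\[
W=\E\ip{\nabla k_S(z)}z=\E\ip{L(x-z)}z\le\ip{\nabla K(x)}x.
\]
The point $z'$ is independent of $m$, so $\E h(az')=\E h_m(az')\le\E k_m(az')$. Using $az'$ as a candidate in the definition of $\widehat h(ax)$, and then \eqref{gap}, we find
\begin{align*}
\widehat h(ax)&\le\E k_m(az')+\frac L2\E\|z'-x\|^2=K(x)+\Gamma\\
&\le K(x)+c\ip{\nabla K(x)}x+4\delta\tau\|x\|^2\le K((1+c)x)+4\delta\tau\|x\|^2.
\end{align*}
Apply this at $x/(1+c)$. Since $a/(1+c)\ge1-2c\ge0$ and $K\le(1+\gamma)\E\widehat{h_S}$ by \eqref{k1}, the lemma follows.\qed

\section{Theorem 1}\label{ap:main}
We first analyze a single stage.

\begin{lemma}\label{lem:stage}
Condition on $x^s$ and fix $u\in\R$. Then both $\E\Phi_{n_s}(x^{s+1})$ and $\frac{\lambda_s}2\E\|x^{s+1}-u\|^2$ are at most
\[
e^{\gamma_s}\left[\Phi_{n_s}(u)+\frac{\lambda_s}2\|x^s-u\|^2\right].
\]
\end{lemma}
\begin{proof}
Write $\Phi=\Phi_{n_s}$, $g_t=\nabla\Phi(w_t)$ and $\zeta_t=G_t-g_t$. Let $\E_t$ denote expectation given the first $t-1$ iterations. By Lemma~\ref{lem:ses} and the choice of $H$ and $b$,
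\begin{equation}\label{oracle}
\|\E_t\zeta_t\|^2\le\alpha^2L\Phi(w_t),\qquad\E_t\|\zeta_t\|^2\le\alpha L\Phi(w_t).
\end{equation}
As $\Phi$ grows at most quadratically, all iterates have finite second moments.

We have $y_t=w_t-\eta_tG_t$ with $\eta_t=a_t^2/A_t\le4/(\lambda_sT^2)\le1/(8L)$. Since $\Phi$ is nonnegative and $L$-smooth, $\|g_t\|^2\le2L\Phi(w_t)$. Convexity and \eqref{oracle} then give
\begin{equation}\label{wy}
\E_t\Phi(y_t)\ge\Phi(w_t)-\eta_t\ip{g_t}{\E_tG_t}\ge(1-4L\eta_t)\Phi(w_t)\ge\tfrac12\Phi(w_t).
\end{equation}

Let $P_t=A_t\Phi(y_t)+\frac12\|z_t-u\|^2$. Smoothness, convexity and the update of $z_t$ give, respectively,
\begin{align*}
A_t\Phi(y_t)&\le A_t\Phi(w_t)-a_t^2\ip{g_t}{G_t}+\tfrac14a_t^2\|G_t\|^2,\\
A_t\Phi(w_t)&\le A_{t-1}\Phi(y_{t-1})+a_t\Phi(u)+a_t\ip{g_t}{z_{t-1}-u},\\
\tfrac12\|z_t-u\|^2&=\tfrac12\|z_{t-1}-u\|^2-a_t\ip{G_t}{z_{t-1}-u}+\tfrac12a_t^2\|G_t\|^2.
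\end{align*}
Add these and use $\ip{\zeta_t}{G_t}-\frac14\|G_t\|^2\le\|\zeta_t\|^2$:
\[
P_t\le P_{t-1}+a_t\Phi(u)-a_t\ip{\zeta_t}{z_{t-1}-u}+a_t^2\|\zeta_t\|^2.
\]
By Young's inequality, \eqref{oracle} and \eqref{wy}, the conditional expectation of the last two terms is at most
\[
\tfrac\alpha2\|z_{t-1}-u\|^2+\tfrac32\alpha a_t^2L\Phi(w_t)\le\alpha P_{t-1}+\tfrac\alpha2\E_tP_t.
\]
Hence $\E P_t\le e^{2\alpha}(\E P_{t-1}+a_t\Phi(u))$. Since $2\alpha T=\gamma_s$ and $A_T=1/\lambda_s$, for all $t\le T$ we have
\[
\lambda_s\E P_t\le e^{\gamma_s}\left[\Phi(u)+\frac{\lambda_s}2\|x^s-u\|^2\right].
\]
Taking $t=T$ proves the first claim. The second follows because $y_T$ is a convex combination of $z_1,\dots,z_T$ with deterministic weights.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\textbf{Recursion over stages.} Let $\tau=10^{-6}\lambda^2/L^2$, so that $\Lambda=\ln(2/\tau)$. Define
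\[
\mathcal E_s=\E\min_u\left\{\widehat h(u)+\frac{\lambda_s}2\|u-x^s\|^2\right\},\qquad\rho_s=\sqrt{\E\|x^s\|^2},\qquad v_s=\frac{2\sigma^2}{Ln_s}.
\]
Choosing $u=0$ shows that $\mathcal E_0\le\frac\lambda2\rho_0^2$. Apply Lemma~\ref{lem:stage} with the minimizer $u$ in the definition of $\mathcal E_s$. The first inequality in \eqref{sandwich} and the triangle inequality through $u$ give
\begin{equation}\label{rec1}
\E\Phi_{n_s}(x^{s+1})\le e^{\gamma_s}(\mathcal E_s+v_s),\qquad\rho_{s+1}\le\rho_s+4\sqrt{(\mathcal E_s+v_s)/\lambda_s},
\end{equation}
where we used $\sqrt2(1+\sqrt e)\le4$.

Next, apply Lemma~\ref{lem:key} with $\gamma_s$ and $n_s$. Its parameter is $c_s=16^{-s}c_0$, where $c_0=8\Lambda/n\le8\cdot10^{-5}$. Use $u=(1-2c_s)x^{s+1}$ as a candidate in $\mathcal E_{s+1}$. With the second inequality in \eqref{sandwich} and with \eqref{rec1}, this yields
\[
\mathcal E_{s+1}\le e^{3\gamma_s}\left(\mathcal E_s+\frac{2v_s}{\gamma_s}\right)+\omega_s\lambda\rho_{s+1}^2,\qquad
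\omega_s=\frac{4\delta\tau+2\lambda_{s+1}c_s^2}{\lambda}=\frac{4\delta\tau}\lambda+256\cdot2^{-s}c_0^2.
\]
We have $\sum_s\gamma_s\le2$ and $\sum_s2v_s/\gamma_s\le3v_0$. Since $Q\le L/\lambda$, also $\sum_{s<Q}\omega_s\le4\cdot10^{-6}$. Let $\bar{\mathcal E}$ and $\bar\rho$ be the maxima of $\mathcal E_s$ and $\rho_s$ over $s\le Q$. Unrolling the two recursions gives
\[
\bar{\mathcal E}\le e^6\left(\tfrac\lambda2\rho_0^2+3v_0+4\cdot10^{-6}\lambda\bar\rho^2\right),\qquad\bar\rho\le\rho_0+5\sqrt{(\bar{\mathcal E}+v_0)/\lambda}.
\]
The second bound implies $\lambda\bar\rho^2\le2\lambda\rho_0^2+50(\bar{\mathcal E}+v_0)$. As $50\cdot4\cdot10^{-6}e^6<\frac12$, we conclude that
\begin{equation}\label{allstages}
\bar{\mathcal E}+\lambda\bar\rho^2=\mathcal O(\lambda\rho_0^2+v_0).
\end{equation}
Because $\lambda_Q\ge L$, inequality \eqref{shift} with $\gamma=1$ gives $\E\widehat h(x^Q)\le2\bar{\mathcal E}$.

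\textbf{Last step.} Write $x=x^Q$, $p=r-r_1$ and $\xi=g-\nabla r(x)$. Consider the $L$-strongly convex function
\[
\Psi(y)=r_1(y)+p(x)+\ip{\nabla p(x)}{y-x}+\frac L2\|y-x\|^2.
\]
By \eqref{sim}, $r(y)\le\Psi(y)\le r(y)+L\|y-x\|^2$. Also, $\nabla\Psi(x^{out})=-\xi$. Therefore
\[
r(x^{out})-r(x_*)\le\min\Psi-r(x_*)+\frac{\|\xi\|^2}{2L}\le2\widehat h(x)+\frac{\|\xi\|^2}{2L}.
\]
As in \cite[Proposition~1]{aseg}, $\|\nabla r_m(x)-\nabla r(x)\|\le\|\nabla r_m(0)\|+\delta\|x\|$. So one reply from a uniform node has variance at most $2\sigma^2+2\delta^2\|x\|^2$. Averaging $\lceil nL/\lambda\rceil$ replies gives $\E\|\xi\|^2/(2L)\le v_0+\lambda\bar\rho^2$. The error bound now follows from \eqref{allstages}.

\textbf{Cost.} For $s<Q$ we have $\lambda_s<L$. Hence, in stage $s$,
\[
T=\mathcal O\big(\sqrt{L/\lambda_s}\big),\qquad1/\alpha=\mathcal O\big(\sqrt{L/\lambda}\big),\qquad H=\mathcal O(\Lambda),\qquad b=\mathcal O(2^s\Lambda T).
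\]
By Lemma~\ref{lem:ses}, the stage has at most $TH$ sequential exchanges. Its expected number of requests is at most
\[
2Tbn_sH=\mathcal O\left(\Lambda^2\cdot\frac L{128^s\lambda}\cdot2^s\cdot32^sn\right)=\mathcal O\left(2^{-s}\,\frac{\Lambda^2n\delta}\lambda\right).
\]
Summing over the stages and adding the last step gives $\mathcal O(\Lambda\sqrt{\delta/\lambda})$ exchanges and $\mathcal O(\Lambda^2n\delta/\lambda)$ expected requests. An exchange with $N$ requests fits into at most $1+N/B$ rounds.
\end{proof}

\section{Corollaries 1 and 2}\label{ap:cor}
For Corollary~\ref{cor:sc}, take $\lambda=\mu/(8C_0)$ and $I=\max\{1,\lceil\log_4(\mu R^2/\eps)\rceil\}$. Run Algorithm~\ref{alg} $I$ times, each time from the previous output. In run $i$ use the group size
\[
n^{(i)}=\left\lceil10^5\Lambda+2^{i-I}\,\frac{4C_0\sigma^2}{\delta\eps}\right\rceil.
\]
Let $\Delta_i$ be the expected suboptimality after run $i$, and put $\Delta_0=\mu R^2/2$. Theorem~\ref{th:main} and strong convexity give $\Delta_i\le\frac14\Delta_{i-1}+2^{i-I}\eps/4$. Hence $\Delta_I\le4^{-I}\Delta_0+\eps/2\le\eps$. The round bound follows from $\Lambda=\mathcal O(\ell)$ and $\sum_in^{(i)}=\mathcal O(I\Lambda+\sigma^2/(\delta\eps))$.

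For Corollary~\ref{cor:cvx}, apply Theorem~\ref{th:main} once with $\lambda=\eps/(2C_0R^2)$ and $n=\lceil10^5\Lambda+2C_0\sigma^2/(\delta\eps)\rceil$.\qed

\section{Theorem 2}\label{ap:low}
Take $x^0=0$, and put $\kappa=\delta/\mu$ and $\rho=\sqrt{21\eps/\mu}$. Then $4\rho\le R$. Suppose that the method uses at most $T_0$ rounds in expectation on every admissible problem. Stop it after $T=\lfloor10T_0\rfloor$ rounds, so that it makes at most $N=BT$ requests. By Markov's inequality, it \emph{succeeds}, meaning that its error is at most $10\eps$, with probability at least $0.8$.

We give one random problem for each term. In all of them $r_1=0$, and the replies are noiseless except in (b). Problems (a)--(c) are one-dimensional. They extend to $\R$ by adding $\frac\mu2\sum_{i\ge2}x_i^2$ to every loss. They involve a uniform random sign $s$ with $sx_*\ge\rho$. Since $\mu\rho^2/2>10\eps$, a successful output has sign $s$.

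\paragraph{(a) $N=\Omega(\kappa)$.}
Choose a uniform subset of $\{2,\dots,M\}$ of size $\lceil M/\kappa\rceil$. Give its members the loss $\frac\delta2(x-s\rho)^2$, and give all other nodes the zero loss. The assumptions hold, and all local gradients vanish at $x_*=s\rho$. Consider the run in which every reply is zero. It contacts a member of the subset with probability at most $N\lceil M/\kappa\rceil/(M-1)\le4N/\kappa$. Otherwise it coincides with the true run, and its output is independent of $s$. Hence $0.8\le\frac12+4N/\kappa$.

\paragraph{(b) $N=\Omega(\sigma_{noise}^2/(\mu\eps))$.}
Let $r_m(x)=\mu(x-s\rho)^2$ for $m\ge2$, with Gaussian noise of variance $\sigma_{noise}^2>0$. The KL divergence between the transcripts for $s=1$ and $s=-1$ is at most $8N\mu^2\rho^2/\sigma_{noise}^2$. Their total variation distance is at least $0.6$. Pinsker's inequality gives the claim.

\paragraph{(c) $N=\Omega(\sigma_{sim}^2/(\mu\eps))$.}
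If $\sigma_{sim}<8\mu\rho$, this term is $\mathcal O(1)$ and (a) covers it. Otherwise put $\beta=4\mu\rho/\sigma_{sim}\le\frac12$. For $m\ge2$ let $r_m(x)=\mu x^2-\sigma_{sim}s_mx$, where, given $s$, the $s_m$ are independent signs with mean $s\beta$. Let $\bar s$ be their average. Then $x_*=\sigma_{sim}\bar s/(2\mu)$ and $r_m'(x_*)=\sigma_{sim}(\bar s-s_m)$, so Assumption~\ref{a2} holds.

By Chebyshev's inequality and the bound on $M$,
\[
\mathbb P\big(|\bar s-s\beta|>\beta/2\big)\le\frac4{(M-1)\beta^2}\le\frac1{42}.
\]
Outside this event, $sx_*\in[\rho,3\rho]$ and the problem is admissible. Thus the method identifies $s$ with probability above $\frac34$. Each request reveals at most one $s_m$, so the KL divergence between the transcripts is at most $N\beta\ln\frac{1+\beta}{1-\beta}\le3N\beta^2$. Pinsker's inequality gives $N=\Omega(\beta^{-2})$.

\paragraph{(d) $T=\Omega(\sqrt\kappa)$.}
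Let $k=\lfloor\sqrt{\kappa/514}\rfloor\ge1$ and $\Delta=1/(8k^{3/2})$. Let $v_1,\dots,v_k$ be uniformly random orthonormal vectors. For $t\le k$ define the convex $2$-Lipschitz function
\[
\phi_t(x)=\max\Big\{\max_{i\le t}\big(\ip{v_i}x-i\Delta\big),\;2\|x\|-3\Big\}.
\]
To obtain $\psi_t$, take the Moreau envelope of $\phi_t$ with $32/\Delta$ in place of $L$. Then convolve it with a fixed smooth probability density supported in the ball of radius $\Delta/16$. The function $\psi_t$ is convex, infinitely differentiable and $(32/\Delta)$-smooth, and $|\psi_t-\phi_t|\le\Delta/4$. Its value at $x$ depends only on $\phi_t$ within distance $\Delta/8$ of $x$.

Put $f_t=\sqrt k\,\psi_t+\frac12\|\cdot\|^2$, and let
\[
r_m(x)=8\mu\rho^2f_k\big(x/(2\rho)\big),\qquad m\ge2.
\]
These losses are $2\mu$-strongly convex, and their smoothness constant is at most $514\mu k^2\le\delta$. From now on, measure points in units of $2\rho$.

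At $\bar x=-k^{-1/2}\sum_iv_i$ we have $\phi_k(\bar x)\le-k^{-1/2}$, so $\min f_k\le-\frac12+\frac1{32}$. Since $f_k>0$ outside the ball of radius $2$, the minimizer has norm at most $4\rho\le R$ in the original units. All local gradients vanish there, so the problem is admissible.

Call $x$ \emph{$t$-blind} if $\|x\|>4$, or if $|\ip{v_i}x|\le\Delta/8$ for all $i\ge t$. For such $x$, the functions $\phi_k$ and $\phi_t$ agree within distance $\Delta/4$ of $x$. Indeed, in the first case the norm term dominates, and in the second the term with index $t$ dominates all later ones. Hence $\nabla f_k(x)=\nabla f_t(x)$. Moreover, a $k$-blind point has $f_k(x)\ge-2k^{3/2}\Delta=-\frac14$. Its error in $r$ is therefore at least $4\mu\rho^2\cdot\frac7{32}>10\eps$.

Suppose that $T<k$. Consider the run in which round $t$ is answered using $f_t$ in place of $f_k$. Given the method's random seed, the queries of round $t$ depend only on $v_1,\dots,v_{t-1}$. For such a query $x$ with $\|x\|\le4$ and for $i\ge t$, the conditional mean of $\ip{v_i}x^2$ is at most $16/(d-k)$. The same holds for the output with $i=k$.

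Apply Markov's inequality and a union bound over at most $(N+1)k$ pairs. For large $d$, with probability at least $\frac12$, every query of every round $t$ is $t$-blind and the output is $k$-blind. On this event the run coincides with the true run and fails. This contradicts the success probability $0.8$, so $T\ge k$.

Combining (a)--(d) with $N=BT$ and $T\le10T_0$ proves the theorem.\qed

\end{document}
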